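# Robustness Implies Generalization with Adaptive Partitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds for robust algorithms require a partition of the sample space that is fixed before the data are drawn. Xu and Mannor asked in 2010 whether it can be chosen adaptively. We show that it can, in any metric space, provided robustness is measured on balls. Each training point may have its own radius, selected after seeing the data and the trained model. The remainder is $\sqrt{(25(T+2)+3\ln(1/\delta))/n}$, where $T$ is the largest number of training points none of which lies in the ball of another. No covering number, dimension or logarithm of $n$ appears. A fixed partition is a special case, in which $T$ counts the occupied cells. We also prove a small-loss refinement and show that its logarithms are necessary. In two examples the new bound is $O(n^{-1/2})$ while fixed-partition bounds are polynomially larger or vacuous.

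## 1. Introduction

An algorithm is robust when its loss changes little between a training point and a nearby test point. Xu and Mannor (2012) formalized nearness by a partition.

**Definition 1.** Fix a partition $\{\mathcal C_k\}_{k=1}^K$ of $\mathcal Z$. An algorithm $\mathcal A$ is *$(K,\epsilon(\cdot))$-robust* if $|\ell(\mathcal A_S,s)-\ell(\mathcal A_S,z)|\le\epsilon(S)$ whenever a training point $s\in S$ and a point $z\in\mathcal Z$ share a cell.

They bounded the generalization gap by $\epsilon(S)$ plus a remainder of order $\sqrt{K/n}$. Kawaguchi, Deng, Luh and Huang (2022) reduced the remainder to order $\sqrt{|\mathcal T_S|\ln K/n}$, where $\mathcal T_S$ is the set of occupied cells. The factor $\ln K$ can be removed with an inequality of Cohen, Kontorovich and Wolfer (2020). Than, Phan and Vu (2024) replaced $\epsilon(S)$ by an average of local robustness levels.

In all these results the partition is independent of the training set. Its cells cannot follow the clusters of the data, or shrink near the learned decision boundary. Xu and Mannor listed adaptive partitions as an open problem, with nearest-neighbor methods as motivation. The issue is still current. Bazinet, Zantedeschi and Germain (2026) point out that clustering the training set appears to violate the hypothesis of a recent partition-based bound, and they obtain vacuous values with random clusters.

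Definition 1 cannot be used unchanged with an adaptive partition. For an atomless distribution, take the two cells $S$ and $\mathcal Z\setminus S$, with loss $0$ on the first and $1$ on the second. Then $\epsilon(S)=0$ but the gap is $1$. However, the standard examples, including lasso, support vector machines and neural networks, are robust on whole balls around the training points (Xu and Mannor, 2012). This property is enough. Our contributions are as follows.

1. We prove a bound that holds simultaneously for all hypotheses and all choices of one radius per training point (Theorem 1). It covers every clustering of the training set, with clusters of unequal diameters. Theorem 2 refines it for small losses.
2. The main tool is a distribution-free inequality for the mass left uncovered by balls around sample points (Theorem 3).
3. We give lower bounds (Proposition 4), and examples separating Theorem 1 from fixed partitions and from bounds with one common radius (Section 4).

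## 2. Preliminaries

### 2.1 Notation

The sample $S=(z_i)_{i=1}^n$ is drawn iid from $P$, and $\delta\in(0,1)$. For each hypothesis $h$, the loss $\ell(h,\cdot)$ is measurable, nonnegative and bounded. Write
$$L(h)=\mathbb E_z\,\ell(h,z),\qquad \hat L(h)=\frac1n\sum_{i=1}^n\ell(h,z_i),\qquad \zeta(h)=\sup_z\ell(h,z).$$

Fix a measurable symmetric function $\rho:\mathcal Z^2\to[0,\infty]$ with $\rho(z,z)=0$. The triangle inequality is not assumed. For radii $r\in[0,\infty]^n$, let $B_i=\{z:\rho(z_i,z)\le r_i\}$, and define the robustness term
$$\bar\epsilon(h,r)=\frac1n\sum_{i=1}^n\Big(\sup_{z\in B_i}\ell(h,z)-\ell(h,z_i)\Big).$$

**Definition 2.** A set $J\subseteq[n]$ is *separated* if $\rho(z_i,z_j)>\max\{r_i,r_j\}$ for all distinct $i,j\in J$. The *local packing number* $T(I,r)$ is the largest size of a separated subset of $I\subseteq[n]$. We put $T(r)=T([n],r)$.

### 2.2 Problem Setting and Background

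We seek upper bounds on $L(\mathcal A_S)$ that involve only the sample and the learned model. The following is the result we improve.

**Proposition 1** (Kawaguchi et al., 2022, Theorem 1). *For a $(K,\epsilon(\cdot))$-robust algorithm, with probability at least $1-\delta$,*
$$L(\mathcal A_S)\le\hat L(\mathcal A_S)+\epsilon(S)+\zeta(\mathcal A_S)\left((\sqrt2+1)\sqrt{\frac{|\mathcal T_S|\ln(2K/\delta)}n}+\frac{2|\mathcal T_S|\ln(2K/\delta)}n\right).$$

A stronger benchmark comes from distribution estimation.

**Proposition 2** (Cohen et al., 2020, Theorem 2.1). *For a fixed countable partition with cell probabilities $p_k$ and sample counts $n_k$, with probability at least $1-\delta$,*
$$\frac12\sum_k\Big|p_k-\frac{n_k}n\Big|\le\frac1n\sum_k\sqrt{n_k}+3\sqrt{\frac{\ln(2/\delta)}{2n}}.$$

The right side can replace the bracket in Proposition 1, and its first term is at most $\sqrt{|\mathcal T_S|/n}$. Removing $\ln K$ for a fixed partition is therefore not new.

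The closest work on data-dependent balls uses sample compression (Marchand and Shawe-Taylor, 2002; Gottlieb, Kontorovich and Nisnevitch, 2014). In our setting that method gives order $\sqrt{T\ln(en/T)/n}$, as recorded in Lemma 3. Stable compression avoids the logarithm, but concerns the output of a stable scheme (Hanneke and Kontorovich, 2021).

Logarithm-free rates have recently been obtained for partial concept classes (Zou, 2026; see also Alon, Hanneke, Moran and Waknine, 2026). That theory may offer another route to the order $\sqrt{T/n}$. Our proof does not use it and gives explicit constants.

## 3. Main Theorems

All proofs not given here are in the appendices.

### 3.1 Algorithmic Robustness

**Theorem 1.** *With probability at least $1-\delta$, simultaneously for all hypotheses $h$ and all radii $r\in[0,\infty]^n$,*
$$L(h)\le\hat L(h)+\bar\epsilon(h,r)+\zeta(h)\sqrt{\frac{25\,(T(r)+2)+3\ln(1/\delta)}n}.$$

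To recover the setting of Proposition 1, let $\rho$ be $0$ within cells and $1$ across cells, and take $r=0$. Then $T(r)=|\mathcal T_S|$ and $\bar\epsilon(\mathcal A_S,r)\le\epsilon(S)$. Since $(\sqrt2+1)^2\ln(4\cdot10^5)>75$, the new remainder is smaller for every $n$, $\delta$ and $S$ once $K\ge2\cdot10^5$.

The main gain is that the bound may be minimized over $r$ after training. The next proposition controls $T(r)$ for two natural choices, with no assumption on $P$.

**Proposition 3.**

*(a) Split the training set in any way into $t$ clusters. Let $r_i$ be the largest value of $\rho$ between $z_i$ and a member of its cluster. Then $T(r)\le t$.*

*(b) Let $\rho$ be a metric. Let $r_{i,k}$ be the least radius for which the ball around $z_i$ contains $k$ training points, counting $z_i$. If $r_i=2r_{i,k}$ for all $i$, then $T(r)\le n/k$.*

*Proof.* In (a), a separated set meets each cluster at most once. In (b), its members satisfy $\rho(z_i,z_j)>r_{i,k}+r_{j,k}$. Their balls of radii $r_{i,k}$ are thus disjoint, and each contains at least $k$ training points. ∎

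Part (a) gives the bound for adaptive partitions. Part (b) gives a remainder of about $5/\sqrt k$ for every distribution on every metric space.

The factor $2$ in (b) cannot be lowered. Take a hub of probability $1/2$ and far more than $n$ equally likely leaves, at distance $1$ from the hub and $2$ from each other. Once the hub is sampled $k$ times, balls of radius $cr_{i,k}$ with $c<2$ miss every unseen leaf. The indicator of the unseen leaves then has $\hat L=\bar\epsilon=0$ and $L\approx1/2$.

When the robust training loss is small, a faster rate holds.

**Theorem 2.** *There is an absolute constant $C$ such that, with probability at least $1-\delta$, for all $r$ and all $h$ with $\zeta(h)>0$,*
$$L(h)\le\hat L(h)+\bar\epsilon(h,r)+C\,\zeta(h)\,\Psi\!\left(\frac{\hat L(h)+\bar\epsilon(h,r)}{\zeta(h)},\,T(r)\right),$$
*where, with the convention $0\ln(e/0)=0$,*
$$\Psi(q,T)=\sqrt{\frac{q\,\big(T\ln(e/q)+\ln(1/\delta)\big)}n}+\frac{T\ln(en/T)+\ln(1/\delta)}n.$$

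These rates cannot be improved, even on the line.

**Proposition 4.** *Let $t\ge1$ and $g\ge e^{27}$ be integers. Let $P$ be uniform on $[tg]$, with $\rho(z,z')=|z-z'|$. In each case below there are an algorithm with $\{0,1\}$-valued loss and radii such that $\bar\epsilon=0$ and $T(r)\le2t$ always, and:*

*(a) if $n\ge tg\ln g$, then $\hat L\le1/g$ and $\mathbb E[L-\hat L]\ge\frac15\sqrt{t\ln g/(gn)}$;*

*(b) if $n\le\frac12tg\ln g$, then $\hat L=0$ and $\mathbb EL\ge1/(2g)$.*

With $g$ fixed, (a) matches the order $\sqrt{T/n}$ in Theorem 1. With $g$ growing, it shows that $\ln(e/q)$ is needed in Theorem 2. At $n=\lfloor\frac12tg\ln g\rfloor$, (b) shows that $T\ln(en/T)/n$ is needed.

### 3.2 Concentration Bounds for the Uncovered Mass

Cell counts are no longer multinomial when the cells depend on the sample. We work instead with
$$M(I,r)=P\Big(\mathcal Z\setminus\bigcup_{i\in I}B_i\Big),\qquad q(I)=1-\frac{|I|}n.$$

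**Theorem 3.** *Each of the following holds with probability at least $1-\delta$, simultaneously for all nonempty $I\subseteq[n]$ and all $r$:*
$$M(I,r)\le q(I)+\sqrt{\frac{25\,(T(I,r)+2)+3\ln(1/\delta)}n},\tag{1}$$
$$M(I,r)\le q(I)+C\,\Psi\big(q(I),T(I,r)\big).\tag{2}$$

Thus, if balls around a fraction of the sample have a small local packing number, they cover nearly the same fraction of the population.

### 3.3 Discussion and Extensions

#### 3.3.1 Proof Ideas and Challenges

Pick a sample point, grow a ball around it until it swallows a prescribed number of other points, remove that region, and repeat. If the centers are chosen blindly, the removed masses have a known law that does not depend on $P$. This is the method of statistically equivalent blocks (Tukey, 1947).

Our centers cannot be blind, since the removed regions must stay inside the balls $B_i$, $i\in I$. Naming each center costs about $\ln(n/T)$, which is the logarithm in compression bounds.

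We avoid naming them. While $N$ points of $I$ remain, a constant fraction of them can swallow on the order of $N/T$ points without leaving their own ball. A random such center has likelihood ratio only $O(m/N)$ against a blind one, where $m$ counts all remaining points. This ratio becomes large only when the blocks have become small, so the costs are summable.

The peeling resembles that of Kleitman and Winston (1982). Paying for a change of measure scale by scale is in the spirit of Audibert and Bousquet (2007).

#### 3.3.2 Pseudo-Robustness

Suppose that only $\hat n\ge1$ training points are robust at level $\epsilon(S)$ on their balls. Give the others infinite radius. Then
$$\bar\epsilon(h,r)\le\frac{\hat n}n\epsilon(S)+\frac{n-\hat n}n\zeta(h).$$
A point of infinite radius belongs to no separated set of size two. Theorems 1 and 2 therefore apply with $T$ computed from the robust points alone.

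## 4. Examples

### 4.1 Robust Algorithms

**Example 1 (Lipschitz losses and lasso).** Let $\ell(h,\cdot)$ be $c(h)$-Lipschitz for a metric $\rho$. By Proposition 3(b), with probability at least $1-\delta$, for all $h$ and all $k\in[n]$,
$$L(h)\le\hat L(h)+\frac{2c(h)}n\sum_{i=1}^nr_{i,k}+\zeta(h)\sqrt{\frac{25}k+\frac{50+3\ln(1/\delta)}n}.$$
For lasso on a bounded domain, with loss $|y-w^\top x|$ and the $\ell_\infty$ metric, one may take $c(w)=1+\|w\|_1$.

**Example 2 (Individual margins and nearest neighbors).** Let $\rho$ be the input distance for equal labels and $\infty$ otherwise, and use the 0–1 loss. Give each correctly classified point any finite radius within which the prediction is constant. Give each misclassified point infinite radius. Then $\bar\epsilon=0$, and Theorem 1 bounds the gap by the remainder alone. Every point uses its own margin. For the nearest-neighbor rule, any radius below half the distance to the nearest differently labeled training input is allowed.

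### 4.2 Theoretical Comparisons

**Example 3 (Every fixed partition at a given scale can be vacuous).** Fix any finite measurable partition of $[0,1]^d$ into cells of $\ell_\infty$-diameter at most $\gamma=0.1$. There is a cube of side $\gamma$ whose uniform distribution gives $|\mathcal T_S|=n$ with probability at least $1-n^2(5/6)^d$. On this event the bounds from Propositions 1 and 2 are vacuous. Theorem 1 with $r_i=\gamma$ has $T(r)=1$.

To find the cube, draw its corner uniformly from $[0,0.9]^d$. Two independent points $x,y$ of the random cube have joint density at most
$$0.9^{-d}\prod_{j=1}^d\frac{(\gamma-|x_j-y_j|)_+}{\gamma^2}.$$
The cell of $x$ lies in a box of side $\gamma$, and each factor integrates to at most $3/4$ over an interval of length $\gamma$. So $x$ and $y$ share a cell with probability at most $(5/6)^d$. Some fixed cube does at least as well, and a union bound over pairs finishes the argument.

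**Example 4 (Unequal radii improve the exponent).** Let $P$ be uniform on $[0,1]$, let $\ell(h,z)=\mathbf 1\{z>h\}$, and draw $h$ uniformly and independently of $S$. Take $r_i=h-z_i$ if $z_i\le h$, and $r_i=\infty$ otherwise. Then $\bar\epsilon=0$ and $T(r)=1$, so Theorem 1 bounds the gap by $O(n^{-1/2})$.

Now fix a partition into intervals of lengths $p_k$, and grant it both the averaged robustness term and Proposition 2. The robustness term has mean $\sum_kp_k^2/2$. Hölder's inequality gives
$$\mathbb E\sqrt{n_k}\ge\frac{(\mathbb En_k)^{3/2}}{(\mathbb En_k^2)^{1/2}}\ge\frac{np_k}{\sqrt{1+np_k}}.$$
The expected bound on the gap is therefore at least
$$\sum_kp_k\Big(\frac{p_k}2+\frac1{\sqrt{1+np_k}}\Big)\ge\frac12n^{-1/3}.$$

A fixed common radius $\gamma\le1$ does no better. Here $\mathbb E\bar\epsilon\ge\gamma/2$. If $B_i$ contains $\nu_i$ training points, the Caro–Wei inequality gives $T(r)\ge\sum_i1/\nu_i$. Jensen's inequality then gives $\mathbb E\sqrt{T(r)/n}\ge(1+2n\gamma)^{-1/2}$. The sum is again at least $\frac12n^{-1/3}$.

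## 5. Conclusion

Clusters and radii in a robustness bound can be chosen after training, at the same worst-case rate $\sqrt{T/n}$ as for one fixed partition with $T$ occupied cells.

The result has three limitations. The function $\rho$ must be fixed independently of the sample. Robustness is required on balls, which may be larger than the clusters. Finally, we do not claim that the constants are optimal: Proposition 2 remains preferable for a single fixed partition, and Lemma 3 is numerically smaller than (1) unless $n/T$ is very large. A union bound allows one to take the best of these.

## References

- Alon, N., Hanneke, S., Moran, S., Waknine, T. (2026). Uniform convergence at optimal rate and scale. arXiv:2610.24336.
- Audibert, J.-Y., Bousquet, O. (2007). Combining PAC-Bayesian and generic chaining bounds. *JMLR* 8.
- Bazinet, M., Zantedeschi, V., Germain, P. (2026). Bound to disagree: generalization bounds via certifiable surrogates. arXiv:2602.23128.
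- Cohen, D., Kontorovich, A., Wolfer, G. (2020). Learning discrete distributions with infinite support. *NeurIPS*.
- Gottlieb, L.-A., Kontorovich, A., Nisnevitch, P. (2014). Near-optimal sample compression for nearest neighbors. *NeurIPS*.
- Hanneke, S., Kontorovich, A. (2021). Stable sample compression schemes: new applications and an optimal SVM margin bound. *ALT*.
- Joag-Dev, K., Proschan, F. (1983). Negative association of random variables with applications. *Ann. Statist.* 11.
- Kawaguchi, K., Deng, Z., Luh, K., Huang, J. (2022). Robustness implies generalization via data-dependent generalization bounds. *ICML*.
- Klein, P., Young, N. (2015). On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM J. Comput.* 44.
- Kleitman, D., Winston, K. (1982). On the number of graphs without 4-cycles. *Discrete Math.* 41.
- Li, Y., Long, P., Srinivasan, A. (2001). Improved bounds on the sample complexity of learning. *JCSS* 62.
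- Marchand, M., Shawe-Taylor, J. (2002). The set covering machine. *JMLR* 3.
- Than, K., Phan, D., Vu, G. (2024). Gentle local robustness implies generalization. arXiv:2412.06381.
- Tukey, J. (1947). Non-parametric estimation II. Statistically equivalent blocks and tolerance regions: the continuous case. *Ann. Math. Statist.* 18.
- Xu, H., Mannor, S. (2012). Robustness and generalization. *Machine Learning* 86; arXiv:1005.2243 (2010).
- Zou, L.-Y. (2026). The optimal sample complexity of agnostic PAC learning for partial concept classes. arXiv:2611.27946.

## Appendix A. Concentration Bounds with a Fixed Packing Number

### A.1 Blocks and Covers

Attach independent uniform labels $u_i\in[0,1]$ to the sample. The points $\tilde z_i=(z_i,u_i)$ are iid from $\tilde P=P\otimes\mathrm{Unif}[0,1]$.

The *order around $c\in\mathcal Z$* compares points $(z,u)$ lexicographically by $(\rho(c,z),u)$. The *label order* compares them by $u$. In either order, every class of tied points is $\tilde P$-null.

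We maintain a region $R$ and an index set $V$, initially $\mathcal Z\times[0,1]$ and $[n]$. There are two operations.

- **Reveal** $i\in V$. Observe $\tilde z_i$ and delete $i$ from $V$.
- **Cut** along the label order, or along the order around a revealed point. Observe the index $j\in V$ whose point comes first, together with $\tilde z_j$. Delete $j$ from $V$, and delete from $R$ everything up to and including $\tilde z_j$ in that order.

The next lemma is the sequential form of Tukey's construction.

**Lemma 1.** *Suppose each operation is chosen using only earlier observations and independent randomness. Given the history, the points $(\tilde z_i)_{i\in V}$ are iid from $\tilde P(\cdot\mid R)$. Also given the history, a cut made when $|V|=m$ decreases $\ln\tilde P(R)$ by an exponential variable of mean $1/m$.*

*Proof.* We use induction. Revealing one point leaves the law of the others unchanged.

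For a cut, let $F(\tilde z)$ be the $\tilde P(\cdot\mid R)$-probability of coming no later than $\tilde z$. Tie classes are null, so the values $F(\tilde z_i)$, $i\in V$, are iid uniform. The cut multiplies $\tilde P(R)$ by one minus their minimum. The negative logarithm of this factor is exponential with mean $1/m$. Given the first index and its point, the other points are iid and conditioned to come later. ∎

**Lemma 2.** *Suppose $T(I,r)\le T$.*

*(a) Some $J\subseteq I$ with $|J|\le T$ satisfies $z_i\in\bigcup_{j\in J}B_j$ for all $i\in I$.*

*(b) For any $V\subseteq[n]$ and integer $k\ge1$, at most $T(k-1)$ indices $i\in I\cap V$ satisfy $|\{j\in V:z_j\in B_i\}|<k$.*

*Proof.* Repeatedly select an uncovered index of $I$ with the largest radius. A later center lies outside each earlier ball and has no larger radius. The selected set is therefore separated, which proves (a).

For (b), apply (a) to the set of indices in question. They are covered by at most $T$ of their own balls, and each such ball contains at most $k-1$ of them. ∎

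### A.2 Basic Version

The following is a compression argument.

**Lemma 3.** *Fix $T\in[n]$. With probability at least $1-\delta$, every $(I,r)$ with $T(I,r)\le T$ satisfies*
$$M(I,r)\le q(I)+\frac Tn+\sqrt{\frac{2T\ln(en/T)+\ln(1/\delta)}{2n}}.$$

*Proof.* A *program* consists of a set $J\subseteq[n]$ of size $t\le T$ and nonnegative integers $(k_j)_{j\in J}$ with sum at most $n-t$. It reveals $J$. Then, for each $j\in J$ in increasing order, it makes $k_j$ cuts around $z_j$. The number of programs is $\sum_{t\le T}\binom nt^2\le(en/T)^{2T}$.

Fix a program, and let $b=n-t-\sum_jk_j$. By Lemma 1, the final $\tilde P(R)$ has the law of the $(b+1)$-th smallest of $n-t$ uniform variables, read as $1$ if $b=n-t$. For $y=(b+t)/n+\xi<1$ with $\xi>0$, Hoeffding's inequality gives
$$\Pr(\tilde P(R)>y)=\Pr(\mathrm{Bin}(n-t,y)\le b)\le\Pr(\mathrm{Bin}(n,y)\le b+t)\le e^{-2n\xi^2}.$$
For $y\ge1$ the probability is zero. Take $\xi$ to be the square root in the statement, and apply a union bound over programs.

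Given $(I,r)$, take $J$ from Lemma 2(a). Let $k_j$ be the number of remaining points in $B_j$ when the turn of $j$ comes. This program removes all of $I$, so $b\le n-|I|$. It deletes only parts of $\bigcup_{j\in J}B_j\times[0,1]$, so $M(I,r)\le\tilde P(R)$. The resulting inequality does not involve the labels, so it holds with the stated probability over $S$. ∎

### A.3 Tighter Version

The main lemma has the ratio form of the bounds of Li, Long and Srinivasan (2001) for VC classes.

**Lemma 4.** *Fix $T,b\in[n]$. Put $p=b/n$, $a=\frac43(T+1)$, and*
$$\Lambda=(T+1)\Big(9.6+2.15\ln\frac1p\Big)+\ln\frac1\delta,\qquad \Delta=2\sqrt{\frac{\Lambda\sqrt{1-p}}b}+\frac ab\Big(1+\ln\Big(1+\frac ba\Big)\Big).$$
*With probability at least $1-\delta$, every $(I,r)$ with $T(I,r)\le T$ satisfies*
$$M(I,r)\le\Big(\max\{q(I),p\}+\frac1n\Big)e^\Delta.$$

*Proof.* The case $b=n$ is trivial, so assume $b<n$.

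**Step 1: a deterministic schedule.** Set
$$N_1=n-b,\qquad k_s=\lceil N_s/a\rceil,\qquad N_{s+1}=N_s-k_s,$$
and stop after the round $s^*$ for which $N_{s^*+1}=0$. Let $m_s=b+N_s$ and $w_s=N_s/m_s$.

Round $s$ begins with $|V|=m_s$ and removes $k_s$ indices by one of these moves:

- move $i$, for $i\in V$: reveal $i$ and make $k_s-1$ cuts around $z_i$;
- move $*$: make $k_s$ cuts along the label order.

Let $X_s$ be the decrease of $\ln\tilde P(R)$ in round $s$, and put
$$\mu_s=\sum_{m_{s+1}<j<m_s}\frac1j,\qquad v_s=\sum_{m_{s+1}<j<m_s}\frac1{j^2}.$$

**Step 2: a blind strategy defines the good event.** The blind strategy plays $*$ with probability $1/5$, and each $i\in V$ with probability $4/(5m_s)$.

By Lemma 1, under either move $X_s$ is at least a sum of conditionally independent exponentials with means $1/j$, for $m_{s+1}<j<m_s$. Since $e^y/(1+y)\le e^{y^2/2}$ for $y\ge0$,
$$\mathbb E\big[e^{\lambda(\mu_s-X_s)}\mid\text{history}\big]\le e^{\lambda^2v_s/2}\qquad(\lambda\ge0).\tag{3}$$

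Let $\theta=(\Lambda b/\sqrt{1-p})^{1/2}$ and $\theta_s=\theta/\sqrt{w_s}$. The sequence $\theta_s$ increases, and $\theta_1\ge\theta$. Define
$$Y_s=\sum_{t\le s}\Big(\theta_t(\mu_t-X_t)-\frac{\theta_t^2v_t}2\Big),\qquad Z_s(S)=\mathbb E_{\rm blind}\big[e^{Y_s}\mid S\big],$$
where the average is over labels and moves. By (3), $\mathbb EZ_s\le1$.

Put $c_s=1/\theta_s-1/\theta_{s+1}\ge0$, with $1/\theta_{s^*+1}=0$. Then $\sum_sc_s=1/\theta_1$. By Markov's inequality, $\theta_1\sum_sc_sZ_s\le1/\delta$ with probability at least $1-\delta$. On this event, concavity of the logarithm gives
$$\sum_sc_s\ln Z_s\le\frac{\ln(1/\delta)}\theta.\tag{4}$$

There are finitely many sequences of moves, each giving integrable $X_s$. After discarding a null set of samples, all label averages below are therefore finite.

**Step 3: a guided strategy stays inside the balls.** Fix $S$ satisfying (4), and fix $(I,r)$ with $T(I,r)\le T$ and $M(I,r)>0$. Shrinking $I$ cannot decrease $M$ or increase $T(I,r)$. We may thus assume $b_0:=n-|I|\ge b$.

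Draw the labels. Let $O$ consist of the $b_0-b$ indices outside $I$ with the smallest labels. Let $\tau$ be the largest label in $O$, with $\tau=0$ if $O$ is empty. The set $I$ does not depend on the labels, so $\tau$ is a uniform order statistic and
$$\mathbb E[-\ln(1-\tau)]=\sum_{j=b+1}^{b_0}\frac1j.\tag{5}$$

Exactly $b$ indices lie outside $I\cup O$. Hence $|V\cap(I\cup O)|\ge N_s$ at the start of round $s$. Call $i\in I\cap V$ *good* if $B_i$ contains at least $k_s$ points indexed by $V$, counting $z_i$.

The guided strategy plays $*$ if $|V\cap O|\ge k_s$. Otherwise it plays a uniformly random good index. In the second case, Lemma 2(b) shows that the number of good indices is at least
$$N_s-(k_s-1)-T(k_s-1)\ge N_s-\frac{(T+1)N_s}a=\frac{N_s}4.$$

A guided move $*$ deletes only points with label at most $\tau$. A guided move $i$ deletes only points of $B_i\times[0,1]$. The final region thus has mass at least $M(I,r)(1-\tau)$, so
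$$\ln M(I,r)\le-\sum_sX_s-\ln(1-\tau).\tag{6}$$

**Step 4: change of measure.** Write $\mathbb E_g$ for the average over labels and guided moves, with $S$ fixed. The labels have the same law under both strategies. Given the labels and earlier moves, the guided probability of any move in round $s$ is at most $5/w_s$ times its blind probability.

The variable $Y_s$ depends only on $S$, the labels and the first $s$ moves. Therefore
$$\mathbb E_gY_s\le\ln\mathbb E_ge^{Y_s}\le\ln Z_s+\sum_{t\le s}\ln\frac5{w_t}.$$
Multiply by $c_s$ and sum over $s$. Using $\sum_{s\ge t}c_s=1/\theta_t$ and (4), we obtain
$$\mathbb E_g\sum_s(\mu_s-X_s)\le\frac12\sum_s\theta_sv_s+\sum_s\frac{\ln(5/w_s)}{\theta_s}+\frac{\ln(1/\delta)}\theta.$$
Also $\sum_s\mu_s=\sum_{j=b+1}^n1/j-\sum_s1/m_s$. Averaging (6) and using (5) now gives
$$\ln M(I,r)\le-\sum_{j=b_0+1}^n\frac1j+\sum_s\frac1{m_s}+\frac12\sum_s\theta_sv_s+\sum_s\frac{\ln(5/w_s)}{\theta_s}+\frac{\ln(1/\delta)}\theta.\tag{7}$$

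**Step 5: the sums.** The first term in (7) is at most $\ln\frac{b_0+1}{n+1}\le\ln(q(I)+1/n)$.

For the others, compare round $s$ with an integral over $y\in[N_{s+1},N_s]$. This interval has length $k_s\ge\max\{1,N_s/a\}$. Put $w(y)=y/(b+y)$. Each integrand in $y$ below is decreasing, so
$$\sum_s\frac1{m_s}\le\int_0^\infty\frac{\min\{1,a/y\}}{b+y}\,dy\le\frac ab\Big(1+\ln\Big(1+\frac ba\Big)\Big),$$
$$\frac12\sum_s\theta_sv_s\le\frac\theta2\int_0^{n-b}\frac{dy}{\sqrt{w(y)}\,(b+y)^2}=\frac{\theta\sqrt{1-p}}b,$$
$$\sum_s\frac{\ln(5/w_s)}{\theta_s}\le\frac a\theta\int_0^{n-b}\frac{\ln(5/w(y))}{\sqrt{y(b+y)}}\,dy=\frac a\theta\int_0^{1-p}\frac{\ln(5/w)}{\sqrt w\,(1-w)}\,dw.$$

To bound the last integral, use
$$\int_0^1\frac{\ln(1/w)}{\sqrt w\,(1-w)}\,dw=\sum_{j\ge0}\frac1{(j+\frac12)^2}=\frac{\pi^2}2,\qquad \int_0^{1-p}\frac{dw}{\sqrt w\,(1-w)}=\ln\frac{(1+\sqrt{1-p})^2}p\le\ln\frac4p.$$
We have $\frac43(\pi^2/2+\ln5\cdot\ln4)<9.6$ and $\frac43\ln5<2.15$. The last two terms of (7) thus total at most $\Lambda/\theta$. Finally, our choice of $\theta$ gives
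$$\frac{\theta\sqrt{1-p}}b+\frac\Lambda\theta=2\sqrt{\frac{\Lambda\sqrt{1-p}}b}.\qquad∎$$

## Appendix B. Proof of Theorem 3

Write $x=\ln(1/\delta)$ and $q=q(I)$. It suffices to prove each bound for a fixed value $T=T(I,r)\in[n]$ with failure probability $\delta2^{-T}$.

### B.1 Proof of (1)

Put $D=T+2+x/10$ and $\eta=\sqrt{D/n}$. We show $M(I,r)\le q+5\eta$, which implies (1). This is trivial if $\eta\ge1/5$.

**Case $e^{-21}\le\eta^2<1/25$.** We have
$$T\ln(en/T)=T\ln(n/D)+T\ln(eD/T)\le21T+D.$$
Lemma 3 then gives
$$M(I,r)-q\le\eta^2+\sqrt{\frac{21.35\,T+x/2+D}n}\le\Big(\frac15+\sqrt{22.35}\Big)\eta<5\eta.$$

**Case $\eta^2<e^{-21}$.** Here $\eta<2.8\cdot10^{-5}$ and $1/n\le\eta^2$. For every integer $j\ge0$ with $0.9^j\ge4\eta$, apply Lemma 4 with $b=\lceil0.9^jn\rceil$ and failure probability $\delta2^{-T}\cdot0.1\cdot0.9^j$. These probabilities sum to at most $\delta2^{-T}$.

Since $0.9^j\ge p/2$, each application has
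$$\Lambda\le(T+1)\Big(9.6+2.15\ln\frac1p\Big)+x+0.7\,T+3+\ln\frac1p\le D\Big(10.3+2.15\ln\frac1p\Big).$$
The function $s\mapsto s(1+\ln(1+1/s))$ is increasing, and $a/n\le\frac43\eta^2$. So the second term of $\Delta$, multiplied by $p$, is at most
$$\tfrac43\eta^2\big(1+\ln\eta^{-2}\big)\le0.001\,\eta.$$
Using $p\sqrt{1-p}\le0.385$ and $p\ln(1/p)\le0.368$, we get
$$p\Delta\le2\eta\sqrt{10.3\cdot0.385+2.15\cdot0.368}+0.001\,\eta\le4.37\,\eta.$$
Since $p\ge4\eta$, we also have
$$\Delta\le\sqrt{\eta\,\big(10.3+2.15\ln(1/\eta)\big)}+0.001<0.04.$$
Hence $e^\Delta\le1+1.021\Delta\le1.05$.

If some admissible $j$ has $0.9^j\le q$, take the smallest. Since $qn$ is an integer, $p\le q\le p/0.9$. Therefore
$$M(I,r)\le q+\frac{1.021\cdot4.37}{0.9}\,\eta+\frac{1.05}n\le q+5\eta.$$
Otherwise take the largest admissible $j$. Then $q\le p\le4\eta/0.9+1/n$, and $M(I,r)\le1.05\,(p+1/n)\le5\eta$. ∎

### B.2 Proof of (2)

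Put $D'=21\,T\ln(en/T)+x$. If $2D'>n$, the claim is trivial for $C\ge42$.

Otherwise apply Lemma 4 to each power of two $b\le n$, with failure probability $\delta2^{-T}b/(2n)$. These probabilities sum to at most $\delta2^{-T}$, and each application has $\Lambda\le21\,T\ln(e/p)+x$.

Let $\bar q=\max\{q,2D'/n\}$, and take the largest power of two $b\le\bar qn$. Then $p\le\bar q<2p$ and $b>D'\ge T$. It follows that $a\le\Lambda\le D'<b$. As $\ln(1+y)\le\sqrt y$, we obtain $\Delta\le4\sqrt{\Lambda/b}\le4$. Hence $e^\Delta\le1+14\Delta$, and
$$M(I,r)\le\bar q+112\sqrt{\frac{p\Lambda}n}+\frac{e^4}n.$$
If $\bar q=q$, then $p\Lambda\le q\,(21\,T\ln(e/q)+x)$, because $p\ln(e/p)$ increases on $(0,1]$. If $\bar q=2D'/n$, then $p\Lambda/n\le2(D'/n)^2$. Both cases give (2). ∎

## Appendix C. Proofs of Theorems 1 and 2

Fix $h$ and $r$, and write $\zeta=\zeta(h)$, which we may assume positive. For $t\in[0,\zeta]$ let
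$$I_t=\Big\{i:\sup_{z\in B_i}\ell(h,z)\le t\Big\}.$$
The set $\{z:\ell(h,z)>t\}$ misses every $B_i$ with $i\in I_t$. Hence
$$L(h)\le\int_0^\zeta M(I_t,r)\,dt,\qquad\text{while}\qquad\int_0^\zeta q(I_t)\,dt=\hat L(h)+\bar\epsilon(h,r).$$
If $I_t$ is empty, then $M(I_t,r)=q(I_t)=1$. Otherwise Theorem 3 applies, with $T(I_t,r)\le T(r)$.

Integrating (1) proves Theorem 1. The function $\Psi$ is increasing in $T\in[1,n]$ and concave in $q\in[0,1]$. Integrating (2) and applying Jensen's inequality proves Theorem 2. ∎

## Appendix D. Proof of Proposition 4

Split $[tg]$ into $t$ groups of $g$ points. In each case we define below when a point is *light*. The algorithm selects one light point from every group that has one. Its loss is the indicator of the selected set $A$.

Set $r_i=\operatorname{dist}(z_i,A)-1$ for $z_i\notin A$, and $r_i=\infty$ if $z_i\in A$ or $A$ is empty. Then $\bar\epsilon=0$. Consider two training points on the same side of a common nearest element of $A$. The ball of the farther one contains the nearer one. Hence $T(r)\le2t$.

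**(a)** Put $\mu=n/(tg)$ and $\xi=\sqrt{\ln g/(9\mu)}\le1/3$. Call a point light if it is sampled at most $(1-\xi)\mu$ times. Then $\hat L\le1/g$.

The reverse Chernoff bound of Klein and Young (2015) states that
$$\Pr\big(\mathrm{Bin}(n,\pi)\le(1-\xi)n\pi\big)\ge e^{-9\xi^2n\pi}\quad\text{when }\pi,\xi\in(0,\tfrac12]\text{ and }\xi^2n\pi\ge3.$$
Each point is therefore light with probability at least $1/g$. Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). So a group has no light point with probability at most $(1-1/g)^g\le1/e$.

Each selected point adds at least $\xi\mu/n$ to $L-\hat L$. Thus
$$\mathbb E[L-\hat L]\ge\Big(1-\frac1e\Big)\frac{t\xi\mu}n\ge\frac15\sqrt{\frac{t\ln g}{gn}}.$$

**(b)** Call a point light if it is never sampled. This has probability $(1-1/(tg))^n\ge e^{-2n/(tg)}\ge1/g$. As before, each group has a light point with probability at least $1-1/e$. Hence $\hat L=0$ and $\mathbb EL\ge(1-1/e)/g\ge1/(2g)$. ∎
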